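# The Polynomial-Time Regret of Online Tensor Prediction under Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial online prediction of $n\times n\times d$ tensors under square loss, against comparators of tubal rank $r$. Over $T$ rounds an exponential-time learner has regret $O(nrd\log T)$, while exponentiated gradient descent has regret $\tilde O(\sqrt{nT})$. We show that the slower rate is optimal in polynomial time for $Cn\le T\le\min\{n(rd)^4,n^{1+\gamma}\}$, assuming that planted constraint satisfaction problems with a pairwise independent predicate are pseudorandom. For rank-one matrices the same assumption forces regret $n(T/n)^{1/3-\epsilon}$ up to $T=n^{1+\gamma}$. We raise this exponent to the optimal $1/2-\epsilon$ unconditionally for learners of degree $n^\gamma$, and under a second assumption for all efficient learners at constant $T/n$. We also give an efficient rank-one learner with regret $\tilde O(n^{3/2})$ at every horizon.

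## I. Introduction

In online tensor prediction an adversary names one entry of a 3-D array per round. The learner guesses its value and then sees a label. Pothier, Girson and Aeron [1] studied this game using the t-product of [3]. They extended the matrix method of Hazan, Kale and Shalev-Shwartz [2] and obtained regret proportional to $\sqrt T$.

The motivation in [1] is low tubal rank, and its experiments use square loss. In that case a much better guarantee exists. The comparator has $O(nrd)$ parameters and the loss is exp-concave, so averaging over a net gives regret $O(nrd\log T)$. This takes exponential time. Is the $\sqrt T$ rate an artifact of the convex relaxation, or must every efficient learner pay it?

We show, under a random constraint satisfaction hypothesis, that every efficient learner must pay it over a polynomial range of horizons. A polynomial gap remains even for a rank-one matrix with entries in $\{0,\pm1\}$. The lower bounds allow improper learners and use an oblivious adversary. For long horizons we show that $\sqrt{nT}$ can be beaten at rank one.

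### A. Relation to existing work

Efficient fast rates are known for randomly sampled entries [5], [6], [7]. For adversarial entries, the standard efficient bounds for matrices are $\tilde O(\sqrt{nT})$ from [2] and $O(n^2\log T)$ from learning each entry separately.

Finding a low-rank completion is NP-hard [8], [9], [10], but our learner need not find one. The lower bounds of [11] do cover improper learners. They concern general payoffs on pairs of labels from a growing alphabet. The gap in [12] concerns CP rank and needs three modes.

Reductions from random constraint satisfaction go back to Feige [13], and were applied to improper learning in [14]. Our constructions borrow three further ideas:

- the square-root bias possible for the minimum of pairwise independent variables [19];
- a hybrid argument down a tree of keys [20];
- peeling pairwise independent constraints from an expanding hypergraph [18].

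The new steps are a recursion that hides which part of a column is predictable, and a coupling of its levels that gives the exponent $1/2$. Our algorithm runs one matrix learner per frequency, in the spirit of [1], and combines learners using ideas from [23], [24].

### B. Organization of the paper

Section II gives the background and Section III states the results. Section IV builds the hard sequences and Section V gives the algorithm. The remaining proofs are in the Appendix.

### C. Notation

Tensors are calligraphic, and their third index lies in $\mathbb Z_d$. Throughout, $D=T/n$, and $\tilde O$ hides powers of $\log(ndT)$. For a power of two $q$, we fix a nonzero $\mathbb F_2$-linear map $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$.

## II. Tubal rank and pseudorandom constraints

### A. The comparator class

Let $\mathcal S_r$ consist of the t-products $\mathcal U\star\mathcal V^\top$, where $\mathcal U,\mathcal V\in\mathbb R^{n\times r\times d}$ have horizontal slices of Frobenius norm at most one. Explicitly,
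$$
(\mathcal U\star\mathcal V^\top)(i,j,k)=\sum_{a=1}^r\sum_{l\in\mathbb Z_d}\mathcal U(i,a,l)\,\mathcal V(j,a,l-k). \tag{1}
$$
These tensors have tubal rank at most $r$ and entries in $[-1,1]$. The slice $k=0$ can be any matrix $(\langle u_i,v_j\rangle)$ with $u_i,v_j$ in the unit ball of $\mathbb R^{rd}$.

### B. Hardness hypotheses

**Definition II.1.** Fix $\rho\in(0,1)$. A *noisy affine table* is a random function $e:\mathbb F_q^2\to\mathbb F_q$. With probability $\rho$ it is a uniform affine function, and otherwise it is a uniform function.

A *constraint* on $N$ variables is a family $(b_x,w_x)_{x\in\mathbb F_q^2}$, where the $b_x\in[N]$ are uniformly random distinct indices. In a *null* instance all $w_x\in\mathbb F_q$ are independent and uniform. In a *planted* instance one uniform key $z\in\mathbb F_q^N$ is drawn, and $w_x=z(b_x)+e(x)$, with a fresh noisy affine table for each constraint.

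**Hypothesis 1.** There are $\rho\in(0,1)$ and $\delta\in(0,1/30]$ with the following property. For every polynomial size bound, all large $N$ and all powers of two $2\le q\le N^\delta$, no circuit of that size distinguishes $\lfloor N^{1+\delta}\rfloor$ planted constraints from null ones with advantage $1/2$.

The values of a random affine function are pairwise independent. For constant $q$, Hypothesis 1 is therefore a $q$-ary case of the usual conjecture on planted constraints [15], [16], whose predicted threshold is at least $N^{3/2-o(1)}$. Sum-of-squares lower bounds support it [17]. We need growing $q$ only when $D$ grows. The usual evidence extends to that case.

**Lemma II.2.** For the parameters of Hypothesis 1, with probability $1-o(1)$ over the indices, the values in any $\sqrt N$ planted constraints are jointly uniform.

The next hypothesis is a binary, polynomial-security form of the assumption in [21] that dual distance implies pseudorandomness. It is riskier because it quantifies over all matrices. We use it only in Theorem III.3(b).

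**Hypothesis 2.** Fix $\ell$, $c>0$, $\eta\in(0,1/2)$ and a polynomial size bound. Let $M$ be any binary matrix with $m$ rows and at most $\ell$ ones per row, in which any $m^c$ rows are linearly independent. Let $x$ be uniform, and let $e$ have independent Bernoulli($\eta$) entries. Then circuits of that size distinguish $Mx+e$ from uniform with advantage $o(1)$ as $m\to\infty$.

## III. Prediction under square loss: Problem set-up and main results

In round $t$ the learner receives $(i_t,j_t,k_t)$, predicts $p_t$, and sees $y_t\in[-1,1]$. Its regret is
$$
\mathrm{Regret}=\sum_{t=1}^T(p_t-y_t)^2-\min_{\mathcal A\in\mathcal S_r}\sum_{t=1}^T(\mathcal A(i_t,j_t,k_t)-y_t)^2 .
$$
A learner, possibly randomized, is *efficient* if it runs in time polynomial in $n,r,d,T$. We may clip its predictions to $[-1,1]$. For upper bounds we treat real arithmetic and convex projections as in [2].

Standard methods give two benchmarks.

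**Proposition III.1.** For $T\ge n$, some learner has regret at most $16nrd\ln(3T/n)+8n$. Some efficient learner has regret at most $8\sqrt{nT\ln(2nd)}$.

**Theorem III.2 [Main Result].** Assume Hypothesis 1. For every $\epsilon>0$ there are $c,C,\gamma>0$ such that the following holds. For every efficient learner, all large $n$, all $r,d\le n$ and all $Cn\le T\le n^{1+\gamma}$, some fixed sequence forces
$$
\mathbb E\,\mathrm{Regret}\ \ge\ c\,nR^2\left(\frac{D}{R^4}\right)^{1/3-\epsilon},
\qquad R=\min\{rd,\,D^{1/4}\}.
$$
In particular, the bound is $c\sqrt{nT}$ when $T\le n(rd)^4$, and $cn(T/n)^{1/3-\epsilon}$ when $r=d=1$.

In the first regime this determines the best efficient regret up to a factor $O(\sqrt{\log n})$.

***Proof outline.*** Each column contains many groups of $q^2$ pseudorandom labels. With probability about $q^{-2}$, a group agrees with a hidden sign vector up to a common sign. To profit from that group, the comparator must vanish on the rest of the column.

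One planted constraint gives about $q^2$ groups hidden colors in $\mathbb F_q$, so that the chosen group often has a unique color. A comparator with $q$ dimensions can then isolate it. With one dimension only one color can be used, and the success probability is about $1/q$. This is still the square root of the probability we started with, so we repeat the step along a tree.

To close the gap between $1/3$ and $1/2$ at rank one, we use a version of coordinate degree [25]. A learner has *column degree* at most $g$ if each prediction is a sum of terms, each depending only on the time, the current query and the past rounds in a fixed set of at most $g$ columns. These predictions are not clipped. Every polynomial of degree $g$ in the observed matrix and its observation pattern qualifies.

**Theorem III.3.** Let $r=d=1$. For every $\epsilon>0$ there are $c,C,\gamma>0$ such that, for large $n$ and $Cn\le T\le n^{1+\gamma}$, some fixed sequence forces
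$$
\mathbb E\,\mathrm{Regret}\ge c\,n(T/n)^{1/2-\epsilon}
$$
in each of the following cases:

(a) the learner has column degree at most $n^\gamma$;

(b) the learner is efficient, $T/n$ is constant, and Hypothesis 2 holds.

Some restriction on the horizon is necessary.

**Theorem III.4.** Let $r=d=1$ and $n,T\ge2$. Suppose that at most $E$ distinct entries are queried, with $E$ known. Then an efficient learner has regret $O(\sqrt{nE}\log^3(nT))$.

Take $E=n^2$. Under Hypothesis 1, the infimum of the exponents $\omega$ for which regret $\tilde O(n^\omega)$ is efficiently attainable at rank one then satisfies $1<\omega\le3/2$.

## IV. The hard sequences

### A. Columns as trees

Fix $s\ge2$ and $\delta\in(0,1]$, and put
$$
\theta=\delta/4,\qquad \gamma=\theta^{s+1}/20,\qquad
N_i=\lfloor n^{(1-\theta)\theta^{i-1}}\rfloor\quad(1\le i\le s+1).
$$
Let $D\le n^\gamma$. We will choose fan-outs $k_i$ and powers of two $q_i$, for $i\le s+1$, with $\prod k_i\le D$ and $\prod q_i\le D$.

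Each of the $n$ columns has its own tree of depth $s+1$. A node at depth $i-1$ has $k_i$ children, which receive uniformly random distinct indices in $[N_i]$. These choices are independent across parents. The *address* of a node is the list of indices on its path from the root. A column *uses* an address if one of its nodes has that address. There is at most one such node.

Every address $\alpha$ of length $i\ge1$ has an independent uniform *key* $z(\alpha)\in\mathbb F_{q_i}$, common to all columns. A node $\nu$ with this address has a *pad* $e_\nu\in\mathbb F_{q_i}$ and a *value*
$$
w_\nu=z(\alpha)+e_\nu .
$$
The pads are independent of the keys. Their distribution is specified below.

Matrix rows are named by tuples $(\alpha,w_1,\dots,w_s)$, where $|\alpha|=s+1$ and $w_i\in\mathbb F_{q_i}$. Each leaf of column $j$ produces one round in column $j$ of slice $0$. The row consists of the leaf's address and the values of its ancestors at depths $1,\dots,s$. The label is $(-1)^{\operatorname{tr}w}$, where $w$ is the leaf's value.

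We order these rounds by column and leaf position. There are $T_0=n\prod k_i\le T$ of them. At most $Dn^{1-\theta^{s+1}}<n$ rows are named, so we can fill the remaining rounds with label $0$ in an unused row.

The number of users of an address of length $i-1$ is binomial with mean $\mu_i=n\prod_{l<i}k_l/N_l$. For large $n$ we have $n^{\theta^{i-1}}\le\mu_i\le2Dn^{\theta^{i-1}}$. Since $(1-\theta)(1+\delta)\ge1+2\theta$, it follows that
$$
\mu_i\ge n^{20\gamma},\qquad N_i^\delta\ge n^{20\gamma},\qquad N_i^{1+\delta}\ge n^{20\gamma}\mu_i. \tag{2}
$$

Define the learner's *gain* by $\Gamma=\sum_{t\le T_0}(2p_ty_t-p_t^2)$. Fix $\Lambda\subseteq\mathbb F_{q_s}$. Call a column *isolated* if it has a node $\nu$ at depth $s$ such that:

1. all children of $\nu$ have the same pad;
2. the sequence of pads on the path to $\nu$ lies in $\{0\}^{s-1}\times\Lambda$;
3. no other node at depth $s$ in this column has that sequence.

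**Lemma IV.1.** If $|\Lambda|\le rd$ and $I$ columns are isolated, then $\mathrm{Regret}\ge k_{s+1}I-\Gamma$.

*Proof.* Take orthonormal vectors $(f_\chi)_{\chi\in\Lambda}$ in $\mathbb R^{rd}$. For a row $(\alpha,w_1,\dots,w_s)$, put $\chi_i=w_i-z(\alpha_1,\dots,\alpha_i)$. Give the row the vector $(-1)^{\operatorname{tr}z(\alpha)}f_{\chi_s}$ if $(\chi_1,\dots,\chi_s)\in\{0\}^{s-1}\times\Lambda$. Give an isolated column the vector $(-1)^{\operatorname{tr}e}f_{e_\nu}$, where $e$ is the common pad of the children of $\nu$. All other vectors are zero.

In each round the $\chi_i$ are the pads of the leaf's ancestors. The inner product therefore equals the label below each chosen $\nu$, and is zero in every other round. This comparator loses $T_0-k_{s+1}I$, and the learner loses at least $T_0-\Gamma$. ∎

### B. Pads for Theorem III.2

Take $\rho,\delta$ from Hypothesis 1. Choose $s\ge2$ so that $a=3\cdot2^s\ge1/\epsilon$, and assume $D\ge2^a$. Let $R_0$ be the largest power of two with $R_0\le rd$ and $2^aR_0^4\le D$. Let $q\ge2$ be the largest power of two with $q^aR_0^4\le D$. Set
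$$
q_i=q^{2^{i-1}}\quad(i<s),\qquad q_s=q_{s+1}=R_0q^{2^{s-1}}.
$$
Then $\prod q_i^2\le D$. Put $\Lambda_i=\{0\}$ for $i<s$, and let $\Lambda_s=\Lambda$ have $R_0$ elements.

For $i\le s$, fix a set $S_i$ containing half of $\mathbb F_{q_i}$, and let
$$
Q_i=\{(x,xt):x\in\mathbb F_{q_i},\ t\in S_i\},\qquad k_i=|Q_i|\ge q_i^2/4 .
$$
Let $k_{s+1}=q_s^2$. We assign pads from the bottom up, drawing an independent noisy affine table $e$ for each non-leaf node.

- At depth $s$, the children are identified with $\mathbb F_{q_s}^2$, and child $x$ gets the pad $e(x)$. The node *succeeds* if $e$ is constant.
- At depth $i-1<s$, select the first successful child, or the first child if none succeeds. Identify it with $0\in Q_i$. Identify the other children with the other points of $Q_i$ in a fixed order. Child $x$ gets the pad $e(x)$. The node *succeeds* if the selected child succeeds, $e(0)\in\Lambda_i$, and no other child has pad $e(0)$.

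A column whose root succeeds is isolated.

### C. Pads for Theorem III.3

Choose $s\ge2$ with $1/(2s)\le\epsilon$. Put $\delta=1/(3s+3)$, and assume $D\ge4^s$. Let $k$ be the largest power of two with $k^{2s}\le D$. Take all $q_i=2$, $\Lambda=\{0\}$, $k_1=\dots=k_s=k$ and $k_{s+1}=K=k^s$. Put $g=\lfloor n^\gamma\rfloor+1$.

For a set $J$ of users of an address $\alpha$ with $|\alpha|\le s$, define
$$
\operatorname{rep}_\alpha(J)=\sum_\beta(t_\beta-1).
$$
The sum is over the one-step extensions $\beta$ of $\alpha$ that are used by $t_\beta\ge1$ members of $J$. A column is *bad* if it belongs to some such $J$ with $|J|\le g$ and $\operatorname{rep}_\alpha(J)>(1+\delta)(|J|-1)$.

Bad columns get independent uniform pads. Each other column is treated independently as follows.

1. The $K$ children of each node at depth $s$ get the table of an independent uniform affine function on $\mathbb F_2^{\log_2K}$. Let $\nu^*$ be the first node whose table is constant, or the first node if there is none.
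2. The siblings of nodes on the path to $\nu^*$ are the *side nodes*. Identify these $s(k-1)$ nodes with distinct points of $\mathbb F_2^h$, where $2^h\le2sk$. Their pads are the values of a single fresh uniform affine function.
3. All other pads are independent and uniform.

Finally, flip every pad in every column independently with probability $1/(4K^2)$.

Using one affine function for all $s$ levels is what improves the exponent. It isolates one of $k^s$ nodes with probability of order $1/k$.

## V. An algorithm for long horizons

Taking logarithms turns $uv$ into a sum, so each Fourier mode of a function of $\ln|uv|$ has rank one. This lets us expand a small correction to a known estimate with correspondingly small coefficients.

Call $F(u,v)$ *elementary* if it equals $\langle a(u),b(v)\rangle$ for maps $a,b$ into the unit ball of a real Hilbert space.

**Lemma V.1.** There is an absolute constant $C_1$ with the following property. For every $\sigma\ge1/T$ there are $O(T\log T)$ elementary functions $F_\omega$ and weights $\beta_\omega$ with $\sum\beta_\omega=O(\sigma\log T)$. For every $m\in[-1,1]$ there are efficiently computable coefficients $|c_\omega(m)|\le\beta_\omega$ such that $\psi_m=\sum_\omega c_\omega(m)F_\omega$ satisfies
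$$
|\psi_m|\le C_1\sigma\ \text{ everywhere},\qquad
|\psi_m(u,v)-(uv-m)|\le C_1\sigma/T\ \text{ if }|uv-m|\le\sigma .
$$

We use two subroutines for linear losses with gradients $|g_t|\le G$, run for at most $T'$ rounds.

The *matrix learner* of Appendix A has regret at most $2G\sqrt{nT'\ln(2n)}$ against every matrix $(F(u_i,v_j))$ with $F$ elementary.

The *scalar learner* is the Krichevsky–Trofimov algorithm of [22] with initial wealth $1/T$. Its outputs satisfy, for every $o\in\mathbb R$,
$$
\sum_tg_t(x_t-o)\le G/T+G|o|\sqrt{T'\ln(1+24T'^2T^2o^2)}. \tag{3}
$$

**Algorithm.** The $a$-th visit to an entry belongs to *epoch* $h=\lfloor\log_2a\rfloor$. Put $\lambda=\ln(2nT)$ and $\sigma_h=C_0\sqrt{\lambda2^{-h}}$, where $C_0$ is a large constant. For each $h$, apply Lemma V.1 to $\sigma_h$ and keep one matrix learner per $\omega$, with $T'=2^hE$ and $G=4\beta_\omega$. Keep one scalar learner, with $G=4$, per entry and epoch. In each round:

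1. Let $m$ be the average of our predictions on this entry in its previous epoch, with $m=0$ if $h=0$.
2. Obtain $x_{t,\omega}$ from the matrix learners of epoch $h$, and $x_t$ from the current scalar learner.
3. Form $\tilde p_t=m+\sum_\omega c_\omega(m)x_{t,\omega}+x_t$, and clip it to $[-1,1]$ to get $p_t$.
4. Put $g_t=2(p_t-y_t)$. Send $g_tc_\omega(m)$ to matrix learner $\omega$, and $g_t$ to the scalar learner.

## VI. Conclusion and Future Work

Under Hypothesis 1, the square-root rate of exponentiated gradient descent is optimal among efficient learners over a polynomial range of horizons. This holds already at tubal rank one, where logarithmic regret is statistically possible.

Several gaps remain. For rank-one matrices, Hypothesis 1 alone gives us the exponent $1/3$ rather than $1/2$. Our constant $\gamma$ is small. The labels are adversarial, so we obtain no lower bound for a low-rank signal with independent noise. The exact long-horizon exponent in $(1,3/2]$ is also open.

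## VII. Appendix

### A. Proofs of Lemma II.2 and Proposition III.1

*Lemma II.2.* Suppose a constraint shares at most two indices with the rest of a set of constraints. Its values are then uniform given the rest, because its pad masks the shared positions and private key entries mask the others. So it suffices to exclude sets of $t\le\sqrt N$ constraints in which each has at least three shared indices.

Put $K=q^2$ and $M=\lfloor N^{1+\delta}\rfloor$. In such a set, at least $u=\lceil3t/2\rceil$ of the $Kt$ index draws repeat an earlier one. The probability that one exists is at most
$$
\sum_t\binom Mt\binom{Kt}{u}\Big(\frac{2Kt}N\Big)^u
\le\sum_t\Big(\frac{8eMK^3\sqrt t}{N^{3/2}}\Big)^t=O(N^{-1/60}).\qquad∎
$$

*Proposition III.1.* Round each horizontal slice to an $(n/T)$-net of the unit ball. This leaves at most $(3T/n)^{2nrd}$ experts and changes the total loss by at most $8n$. Square loss on $[-1,1]$ is $1/8$-exp-concave. Exponential weighting therefore has regret at most eight times the logarithm of the number of experts [4].

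For the efficient bound we use the following result of [2]. Let $\mathcal K$ be a convex set of positive semidefinite matrices of order $N$ and trace at most $\tau$, containing $(\tau/N)I$. If $\eta\|L_t\|\le1$, projected matrix exponentiated gradient has regret at most
$$
\eta\sum_t\langle X_t,L_t^2\rangle+\tau\ln N/\eta .
$$

Take $N=\tau=2nd$, and let $\mathcal K$ be the positive semidefinite matrices with diagonal at most one. It contains the Gram matrix of all cyclic shifts of the horizontal slices of $\mathcal U$ and $\mathcal V$. For the query $(i,j,k)$, let $B_t$ be the symmetric matrix with entries $1/(2d)$ at the pairs $\{(\mathcal U,i,l),(\mathcal V,j,l-k)\}$, for $l\in\mathbb Z_d$. By (1), pairing $B_t$ with that Gram matrix gives the comparator's entry.

Predict $\langle B_t,X_t\rangle\in[-1,1]$, and use $L_t=g_tB_t$, where $|g_t|\le G$ is the derivative of the loss. Then $\|L_t\|\le G/(2d)$ and $\langle X_t,L_t^2\rangle\le G^2/(2d)$. For $T\ge n\ln N$, the choice $\eta=(2d/G)\sqrt{n\ln N/T}$ gives regret $2G\sqrt{nT\ln N}$. For smaller $T$ the trivial bound $2GT$ suffices. Square loss has $G=4$.

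The case $d=1$ is the matrix learner of Section V. ∎

### B. Proof of Theorem III.2

**The comparator's gain.** Let $e(x_1,x_2)=a_0+a_1x_1+a_2x_2$ be a uniform affine function. Then
$$
e(x,xt)-e(0)=x(a_1+a_2t).
$$
By a union bound over $t\in S_i$, the value $e(0)$ is unique on $Q_i$ with probability at least $1/2$. This event is independent of $e(0)$.

Let $\pi_i$ be the success probability at depth $i$. Different children succeed independently, so
$$
\pi_s\ge\frac{\rho}{q_s^2},\qquad
\pi_{i-1}\ge\big(1-e^{-q_i^2\pi_i/4}\big)\frac{\rho|\Lambda_i|}{2q_i}.
$$
The ratio $q_i/|\Lambda_i|$ equals $q_{i-1}^2$ for $i\ge2$, and equals $q$ for $i=1$. Put $x_i=q_i^2\pi_i$ for $i\ge1$, and $x_0=q\pi_0$. Then $x_{i-1}\ge(\rho/10)\min\{x_i,1\}$. With $c_0=(\rho/10)^{s+1}$, we obtain
$$
\mathbb E[k_{s+1}I]\ge c_0nq_s^2/q=c_0nR_0^2q^{2^s-1}. \tag{4}
$$

**Small advantages.** Put $\varepsilon=c_0/(84(s+1)D)$ and $M_i=\lceil6\mu_i\rceil\le7\mu_i$. Let $F\in[-1,1]$ be computed by a randomized circuit of size polynomial in $n$, from $M_i$ constraints over $\mathbb F_{q_i}$ on $N_i$ variables. We claim that, for large $n$,
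$$
|\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F|\le\varepsilon. \tag{5}
$$

Suppose not, and take $\lceil72/\varepsilon^2\rceil$ batches of $M_i$ constraints. In each batch, add $z'(b_x)$ to every $w_x$, using a fresh uniform $z'$ for that batch. The batches are now independent instances in both the planted and null cases.

Average $F$ over the batches, and threshold in the middle third between the two means. Chebyshev's inequality gives advantage at least $3/4$. By (2), we used at most $N_i^{1+\delta}$ constraints, $q_i\le N_i^\delta$, and the circuit has size polynomial in $N_i$. This contradicts Hypothesis 1.

**The learner's gain.** Let $\alpha$ be an address of length $i-1\le s$. Its *blocks* are the indices and values of the children of the nodes with address $\alpha$. There is one block per user. Let $\Gamma_\alpha$ be the gain on leaves whose addresses extend $\alpha$.

Let $H_\alpha^-$ be the experiment in which the values in the blocks of all proper prefixes of $\alpha$ are replaced by independent uniform values. Let $H_\alpha$ also replace the values in the blocks of $\alpha$ itself.

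We simulate both experiments from $M_i$ input constraints. First sample the indices that determine the users of $\alpha$. If there are more than $M_i$ users, output zero. This has probability at most $2^{-M_i}$ by a Chernoff bound. Otherwise sample the pads below the blocks of $\alpha$, which determines the selected children. Fill each block of $\alpha$ from a separate input constraint, using the identification of children with points in Section IV-B. Generate everything else as in $H_\alpha^-$, and run the learner.

This simulation needs neither the keys nor the pads of the inserted blocks. Those keys occur nowhere else. Those pads influence only the blocks of proper prefixes of $\alpha$, whose values have already been replaced. A planted input therefore yields $H_\alpha^-$, and a null input yields $H_\alpha$.

Each user contributes $L_i=k_i\cdots k_{s+1}$ rounds, each with gain in $[-3,1]$. Apply (5) with output $\Gamma_\alpha/(3M_iL_i)$:
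$$
\mathbb E_{H_\alpha^-}\Gamma_\alpha
\le\mathbb E_{H_\alpha}\Gamma_\alpha+21\varepsilon\mu_iL_i+6T2^{-M_i}. \tag{6}
$$

If $|\alpha|<s$, then $\Gamma_\alpha=\sum_\beta\Gamma_\beta$ over the one-step extensions $\beta$, and $H_\alpha=H_\beta^-$. If $|\alpha|=s$, the labels counted by $\Gamma_\alpha$ are fresh fair signs in $H_\alpha$, so $\mathbb E_{H_\alpha}\Gamma_\alpha\le0$.

Sum (6) over all addresses. For each length, the terms $\mu_iL_i$ add up to $T_0$. By (2), the last terms add up to $o(1)$. Hence
$$
\mathbb E\Gamma\le21(s+1)\varepsilon T+o(1)=c_0n/4+o(1).
$$

By Lemma IV.1, the expected regret is at least half the right side of (4). Our choices give $q>\frac12(D/R_0^4)^{1/a}$ and $2^{-1-a/4}R\le R_0\le R$. Also $(2^s-1)/a=1/3-1/a\ge1/3-\epsilon$. This proves the stated bound on average over sequences, and so for some fixed sequence. ∎

### C. Proof of Theorem III.3

**The comparator's gain.** Fix a user of an address of length $i-1$. The expected number of sets of $t-1$ other users is at most $\mu_i^{t-1}$. For $t\le g$ given users, the probability of at least $u$ repeated child indices is at most $(2k_i^2g^2/N_i)^u$. The chance that this address makes our column bad is therefore at most
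$$
\sum_{t\ge2}\Big[\mu_i\big(2k_i^2g^2/N_i\big)^{1+\delta}\Big]^{t-1}=O(n^{-12\gamma}),
$$
by (2). A column has at most $2K^2\le2n^\gamma$ nodes, so it is bad with probability $o(1)$.

A column that is not bad is isolated when four independent events occur:

- some leaf table is constant, with probability at least $1-(1-1/K)^K\ge1/2$;
- all side pads are one, with probability at least $1/(4sk)$;
- all pads on the path to $\nu^*$ are zero, with probability $2^{-s}$;
- no pad is flipped, with probability at least $1/2$.

Thus, for a constant $c_s>0$,
$$
\mathbb E[KI]\ge\frac{nK}{2^{s+5}sk}\ge c_s\,nD^{1/2-1/(2s)}. \tag{7}
$$

**Lemma VII.1.** Fix all indices. The values in any $g$ columns are jointly uniform, both before and after the flips. The same holds for their non-leaf values conditional on all leaf pads.

*Proof.* Independent flips preserve uniformity, and bad columns have independent uniform values. So consider a set $J$ of at most $g$ columns that are not bad, before the flips. A single column has distinct keys, so assume $|J|\ge2$.

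Call a node *shared* if another column of $J$ uses its address. Ancestors of shared nodes are shared. A *tip* is a shared node with no shared child. For an address $\alpha$ of length $i$ with $t\ge2$ users in $J$, let $\tau(\alpha)$ count the tips at or below $\alpha$ in all these columns. We claim that
$$
\tau(\alpha)\le A_i(t-1),\qquad A_i=2(1+\delta)^{s+1-i}.
$$

We use downward induction on $i$. Let $J'$ be the users in which the node at $\alpha$ has a shared child. If $J'$ is empty, then $\tau(\alpha)=t\le2(t-1)$. This includes the case $i=s+1$. Otherwise,
$$
\tau(\alpha)\le t-|J'|+A_{i+1}\operatorname{rep}_\alpha(J')
\le t-|J'|+A_i(|J'|-1)\le A_i(t-1).
$$

Since $A_0\le2e^{1/3}<3$, some column has at most two tips. Its shared nodes lie on two root-to-leaf paths.

The pads on two such paths are jointly uniform. The two leaf pads are uniform by pairwise independence. Given all leaf pads, each path contains at most one side node. Any two side pads are independent and uniform, and the remaining pads are fresh.

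These pads mask the column's shared keys, and its other keys occur nowhere else in $J$. Its values are therefore uniform given the other columns. Remove it and repeat. The same argument proves the conditional statement. ∎

**Part (a).** A term of $p_t$ depends on the indices and on values in at most $g$ columns, including the current one. It does not use the current leaf's value. By Lemma VII.1 it is uncorrelated with $y_t$. Hence $\mathbb E[p_ty_t]=0$ and $\mathbb E\Gamma\le0$. Lemma IV.1 and (7) give the result.

**Part (b).** Here $k$, $K$ and the flip probability are constants. Fix the indices, the leaf pads and the leaf keys.

The non-leaf values then have the form $Mx+e$. The uniform vector $x$ lists keys, free pads and coefficients of affine functions, and $e$ lists the flips. The matrix has between $n$ and $2T$ rows, each with at most $h+2$ ones. By Lemma VII.1, any $g$ rows are linearly independent. Hypothesis 2 lets us replace these values by uniform ones, changing $\mathbb E\Gamma/(3T)$ by $o(1)$.

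Now fix the indices and these replacement values. The leaf values also have the form $M'x'+e'$. Each row has at most $\log_2K+2$ ones, and any $g$ rows are independent. Replace them too. The labels are now independent fair signs, so the expected gain is at most zero.

In the original experiment we therefore have $\mathbb E\Gamma\le o(T)=o(n)$. Lemma IV.1 and (7) complete the proof. ∎

### D. Proofs of Lemma V.1 and Theorem III.4

*Lemma V.1.* First let $|m|\le4\sigma$. For $u\ne0$, let $\hat u\in2^{\mathbb Z}$ satisfy $|u|\le\hat u<2|u|$. With orthonormal vectors $(f_x)_{x\in2^{\mathbb Z}}$, define
$$
a(u)=\frac u{\hat u}f_{\hat u},\qquad a(0)=0,\qquad
b(v)=\sum_{x:\,x|v|\le10\sigma}\frac{xv}{20\sigma}f_x .
$$
Both have norm at most one, the second by a geometric series. Set $\psi_m=20\sigma\langle a(u),b(v)\rangle-m$. Then $|\psi_m|\le14\sigma$ everywhere. Moreover, $\psi_m=uv-m$ whenever $|uv|\le5\sigma$.

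Next let $|m|>4\sigma$. Choose the power of two $x\ge4$ with $x<|m|/\sigma\le2x$. There are $O(\log T)$ possible values of $x$. If $|uv-m|\le\sigma$, then $uv/m>0$, and $\zeta=x\ln|uv/m|$ satisfies $|\zeta|\le4/3<\pi/2$. In that case $uv-m=m(e^{\zeta/x}-1)$.

Extend this function of $\zeta$ from $[-\pi/2,\pi/2]$ to a continuous $2\pi$-periodic function, linearly on the remaining interval. The extension is $O(\sigma)$, and its derivative has total variation $O(\sigma)$. Its $l$-th Fourier coefficient is therefore $O(\sigma/(1+l^2))$.

Let $\psi_m$ be its Fourier sum over $|l|\le T$, with $\psi_m=0$ when $uv=0$. The truncation error is $O(\sigma/T)$. Each mode is a known phase times $|u|^{\mathrm ilx}|v|^{\mathrm ilx}$, whose real and imaginary parts are elementary. Give these parts weights $O(\sigma/(1+l^2))$, and sum over $l$ and $x$. ∎

*Theorem III.4.* Fix a comparator $(u_iv_j)$, and let $f_t$ be its prediction. Clipping ensures $g_tp_t\le g_t\tilde p_t$. The regret against this comparator is thus
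$$
\sum_t\big[g_t(p_t-f_t)-(p_t-f_t)^2\big]
\le\sum_tg_t(\tilde p_t-f_t)-\sum_t(p_t-f_t)^2. \tag{8}
$$
Within one epoch of one entry, the numbers $f=f_t$, $m$ and $o=f-m-\psi_m(u_i,v_j)$ are constant, and
$$
\tilde p_t-f=\sum_\omega c_\omega(m)\big(x_{t,\omega}-F_\omega(u_i,v_j)\big)+(x_t-o).
$$

There are $O(\lambda)$ epochs. The matrix learners contribute at most
$$
\sum_hO\big(\sigma_h\lambda\sqrt{n2^hE\lambda}\big)=O(\lambda^3\sqrt{nE})
$$
to (8).

Consider a scalar learner. If $|f-m|\le\sigma_h$, then $|o|\le C_1\sigma_h/T$, and (3) bounds its contribution by $O(\lambda/T)$. There are at most $T$ scalar learners, so these terms total $O(\lambda)$.

If $|f-m|>\sigma_h$, then $h\ge1$, because $\sigma_0\ge1$. Also $|o|\le(1+C_1)|f-m|\le2(1+C_1)$. By (3), for an absolute constant $C_2$ independent of $C_0$, its contribution is at most
$$
4/T+C_2|f-m|\sqrt{2^h\lambda}\le4/T+2^{h-1}(f-m)^2,
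$$
provided $C_0\ge2C_2$. The previous epoch of this entry had exactly $2^{h-1}$ rounds, with average prediction $m$. By Jensen's inequality, the last term is at most the sum of $(p_t-f_t)^2$ over that epoch. Each epoch is charged at most once, so the negative term in (8) pays for all of these terms. ∎
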